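# Where the joint tail begins: optimal self-thresholding for Lipschitz limit sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An angular-radial model for the body and tail of a random vector needs a curve at which the tail begins. We determine where that curve should lie and construct a spliced model whose posterior finds it, in every dimension $d\ge2$. The margins are treated as known, and the gauge $g$ of the limit set is Lipschitz with known bounds. In direction $w$, the radial hazard differs from that of a gamma law with rate $g(w)$ by at most a multiple of $\min\{e^{-\beta(w)r},1/r\}$, for an unknown Lipschitz function $\beta\ge0$. No smoothness is required of the body. The candidate thresholds are order statistics, so the posterior is of empirical Bayes type.

The posterior of the gauge contracts simultaneously in all directions. Its rate is $n^{-\beta/\{g+(d+1)\beta\}}$, up to an explicit logarithmic factor, where $\beta>0$, and $1/\log n$ where $\beta=0$. This rate is minimax for the weighted uniform loss on every open set of directions. Where the bound on the hazard is asymptotically attained, the posterior threshold curve divided by $\log n$ converges to the boundary of a second limit set, with gauge $g+(d+1)\beta$. With a gamma tail of shape two, this set is not convex for the bivariate Frank copula, and it has a spike reaching the corner $(1,1)$ for the logistic and Student $t$ copulas.

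## 1 Introduction

An analysis of compound extremes has to decide which observations the tail model can be trusted to describe. For one variable the decision is a number, and spliced models estimate it together with the distributions on either side of it (Behrens et al., 2004); Scarrott and MacDonald (2012) and Belzile and Davison (2026) review these and other methods. For several variables the decision is a surface, which has a shape as well as a height.

Leonelli and Gamerman (2026) give this surface a posterior distribution. Their self-thresholding angular-radial (STAR) model splices an exponential tail onto a gamma body along each ray, at a power-mean contour, and its tail scale traces the limit set. Their theory describes the tail of the model, and the behaviour of the posterior is studied by simulation. Real data follow the tail model only in the limit, so two questions remain: which curve ought to be estimated, and whether a posterior can find it.

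Theory for choosing a threshold follows three lines. The first concerns a univariate tail index, with minimax rates due to Hall and Welsh (1984) and adaptive rules due to Grama and Spokoiny (2008), Carpentier and Kim (2015) and Boucheron and Thomas (2015). The second localizes tail estimators around a covariate value (Gardes and Girard, 2008). Closest to our problem, Durrieu et al. (2015) select a threshold at a given covariate value by sequential testing. The third is Bayesian, and either takes the exceedances as given (Dombry et al., 2023) or dispenses with a threshold (Tokdar et al., 2022). None of these studies a posterior on threshold curves.

The geometric approach describes extremal dependence through the limit set of the scaled sample cloud (Nolde and Wadsworth, 2022). Its estimators fit gamma or generalized Pareto laws above a conditional quantile curve whose level is fixed beforehand (Mackay and Jonathan, 2023; Papastathopoulos et al., 2023; Simpson and Tawn, 2024; Wadsworth and Campbell, 2024). We know of no published result on whether such a curve has the right shape, or on minimax rates for a nonparametric limit set.

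This paper answers both questions for Lipschitz gauges with known bounds. We keep the radial splice of STAR and replace its parametric threshold and body by a prior on a tree of angular cells (Section 2). The posterior satisfies an oracle inequality that assumes nothing about the body (Theorem 1). Under a second-order bound on the radial hazard, it adapts to a different speed of convergence in each direction (Theorem 2). Where that bound is attained, its threshold curve has a deterministic limiting shape (Theorem 3). The rate is minimax, and in directions with a polynomial rate a curve with a different limit loses a power of $n$ (Theorem 4). For the Frank copula the limiting shape is neither a quantile curve nor a convex contour (Section 4).

Two ideas are borrowed. Keeping a fitted tail until higher observations contradict it is the principle of Lepski (1990), brought to extremes by Grama and Spokoiny (2008). Obtaining uniform-norm posterior rates from sparse multiscale priors follows Hoffmann et al. (2015) and Castillo and Ročková (2021).

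## 2 A self-thresholding model with a local threshold

### 2.1 Angular-radial decomposition

We observe $n$ independent copies of a vector $\boldsymbol E$ with density $f$ on $(0,\infty)^d$, $d\ge2$, and write $L=\log n$. In applications the margins are standard exponential, but Theorems 1 to 3 do not use this. Put $R=\|\boldsymbol E\|_1$ and $W=\boldsymbol E/R$. Let $h(r\mid w)$ be the hazard of $R$ given $W=w$, and let
$$S(r,w)=f_W(w)\,P(R>r\mid W=w).$$

Inference concerns a $(d-1)$-dimensional simplex $K$ of directions, either the whole unit simplex or a part of it. We identify $K$ affinely with $\{0\le y_1\le\dots\le y_{d-1}\le1\}$ and measure distances on it by the maximum norm in these coordinates.

The tail model is a gamma law with fixed shape $a\ge1$ and rate $\theta$, whose hazard $h_\theta$ satisfies
$$1/h_\theta(r)=\int_0^\infty(1+s/r)^{a-1}e^{-\theta s}\,ds. \tag{1}$$
The choice $a=1$ gives the tail of STAR, with scale $1/\theta$. The choice $a=d$ gives the gamma approximation of Wadsworth and Campbell (2024). The target is a gauge $g$ for which, with a known $A\ge1$,
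$$1/A\le g(w)\le A,\qquad |g(w)-g(w')|\le A\|w-w'\|\qquad(w,w'\in K). \tag{2}$$
Lipschitz regularity is natural here because, on exponential margins, asymptotic dependence forces a kink in the gauge at the diagonal. The error of the tail model is
$$D(r,w)=h(r\mid w)-h_{g(w)}(r).$$

Let $\Theta=[1/(2A),2A]$. By (1), $h_\theta(r)\to\theta$ and $\partial_\theta h_\theta(r)\to1$ as $r\to\infty$, uniformly on $\Theta$. We fix $r_*>0$ such that
$$\theta/2\le h_\theta(r)\le\theta,\qquad 1/2\le\partial_\theta h_\theta(r)\le2\qquad(\theta\in\Theta,\ r\ge r_*). \tag{3}$$

### 2.2 Candidate thresholds

Fix an integer $m\ge2$ and put $\delta_j=m^{-j}$. The hyperplanes $y_i\in\delta_j\mathbb Z$ and $y_i-y_l\in\delta_j\mathbb Z$ cut $K$ into $m^{j(d-1)}$ *cells of depth $j$*, of equal volume and diameter at most $\delta_j$. These partitions are nested and form a tree with root $K$. We stop at the largest depth $J$ with $m^{(d+1)J}\le n/L^2$, so there are at most $n$ cells in all.

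Each cell has one candidate threshold. With
$$k_j=\lceil L\rceil\,\delta_j^{-2},$$
the *knot* $u_I$ of a cell $I$ of depth $j$ is the $(k_j+1)$th largest radius among observations with angle in $I$. It is zero if there are too few such observations. A rate estimated from $k_j$ exceedances has an error of order $\delta_j$, simultaneously over cells, which matches the variation of $g$ across the cell.

Let $v_I$ be the knot of the parent of $I$, with $v_K=\infty$. A parent has at least as many observations as its child and keeps fewer exceedances, so $v_I\ge u_I$. Along each ray, the intervals $(u_I,v_I]$ therefore partition the radii above the lowest knot.

### 2.3 Prior specification and the spliced radial model

Let $\pi$ be the uniform distribution on $\Theta$, and fix $\lambda>0$. The prior attaches a rate function $\theta_I:I\to\Theta$ to every cell, working from depth $J$ to the root. A cell is *renewed* if $\theta_I$ is a new constant drawn from $\pi$.

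All cells of depth $J$ are renewed. For a cell $I$ of depth $j<J$, let $\bar\theta_I$ be the function assembled from the rate functions of its children. If
$$\sup_I\bar\theta_I-\inf_I\bar\theta_I\le(A+2)\delta_j, \tag{4}$$
the cell is renewed with probability $n^{-\lambda}$ and otherwise inherits $\theta_I=\bar\theta_I$. If (4) fails, the cell is renewed. All draws are independent.

The model hazard is
$$h_{\theta_I(w)}(r)\qquad\text{for } w\in I,\quad u_I<r\le v_I .$$
The *threshold curve* $\rho(w)$ is the knot of the coarsest renewed cell containing $w$, and the *fitted gauge* is $\theta=\theta_K$. Above $\rho(w)$ the radius has a single truncated gamma law with rate $\theta(w)$. The model is thus a radial splice and, like STAR, normalizes in one dimension.

The angular density, the hazard below the lowest knots and the model outside $K$ may have any prior that is independent of the one above and has a positive, finite marginal likelihood. They contribute a separate likelihood factor and play no further part. We write $\Pi$ for the posterior, computed with the knots held at their observed values.

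## 3 Properties of the posterior

The proofs of the results of this section and the next are in Section S1.

### 3.1 An oracle inequality

A cell $I$ of depth $j$ is *clean* if $u_I\ge r_*$ and
$$|D(r,w)|\le\delta_j/(4A)\qquad(w\in I,\ r>u_I).$$
It is *admissible* if it, its ancestors and all their siblings are clean. An oracle who knew $D$ could use the finest admissible cell in each direction.

**Theorem 1.** *For every $A\ge1$ there is $\lambda_0$, and for every $\lambda\ge\lambda_0$ there is an integer $M\ge2$, with the following property. Let $m\ge M$, and let $n$ exceed a number depending only on $(a,A,d,\lambda,m)$. For every density $f$ and every $g$ satisfying (2), with probability at least $1-1/n$,*
$$\Pi\Big\{\sup_I|\theta-g|\le M\delta_j\ \text{ and }\ \sup_I\rho\le u_I,\ \text{ for all $j$ and all admissible $I$ of depth $j$}\Big\}\ge1-1/n .$$

The distribution below the knot of an admissible cell is unrestricted, so a poorly fitted body cannot damage the bound. From now on, $\lambda$ and $m$ are fixed as in Theorem 1.

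### 3.2 The limit set

To obtain rates we bound the error of the tail model by
$$b(r,w)=\min\{e^{-\beta(w)r},\,1/r\},$$
where $\beta:K\to[0,B]$ is Lipschitz with constant $B$. We assume that, for some $r_0\in[1,B]$,
$$1/B\le S(r_0,w)\le B,\qquad |D(r,w)|\le B\,b(r,w)\qquad(w\in K,\ r\ge r_0). \tag{5}$$
The prior uses none of $\beta$, $B$ and $r_0$. The exponent $\beta$ may vanish, as it does in some or all directions for common copulas. Under (5), $\log S(r,w)=-g(w)r+O(\log r)$, so the boundary of the limit set lies at radius $1/g(w)$.

Put $N=L+(a-2)\log L$ and
$$\rho_n(w)=\frac{N}{g(w)+(d+1)\beta(w)},\qquad \varepsilon_n(w)=\min\{e^{-\beta(w)\rho_n(w)},\,1/L\}. \tag{6}$$
The first term of the minimum is $\{n(\log n)^{a-2}\}^{-\beta/\{g+(d+1)\beta\}}$.

**Theorem 2.** *Assume (2) and (5). There are $C$ and $n_0$, depending only on $(a,A,B,d,K,\lambda,m)$, such that for $n\ge n_0$, with probability at least $1-2/n$,*
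$$\Pi\big\{|\theta(w)-g(w)|\le C\varepsilon_n(w)\ \text{ and }\ \rho(w)\le\rho_n(w)+C\log L,\ \text{ for all }w\in K\big\}\ge1-1/n .$$

Slow convergence in some directions therefore does not spoil polynomial rates in the others.

The theorem also separates the geometric dependence classes. On exponential margins, the residual tail dependence coefficient $\eta$ of the full vector equals one exactly when $g(w_*)=1/d$ at the barycentre $w_*$ (Leonelli and Gamerman, 2026, Section 3.4). Suppose that $w_*\in K$, $\zeta_n\to0$ and $\zeta_nL\to\infty$. Then $\Pi\{\theta(w_*)\le1/d+\zeta_n\}$ tends in probability to one if $\eta=1$ and to zero if $\eta<1$.

### 3.3 The threshold set

A lower bound on the threshold requires the tail model to be wrong at low levels. We call (5) *sharp* on a relatively open set $U\subset K$ if
$$D(r,w)/b(r,w)\longrightarrow\gamma(w)\qquad(r\to\infty), \tag{7}$$
uniformly on compact subsets of $U$, with $\gamma$ continuous and nowhere zero.

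**Theorem 3.** *Assume (2) and (5), with (5) sharp on $U$. For every compact $U_0\subset U$ and every $\epsilon>0$,*
$$\Pi\Big\{\sup_{w\in U_0}\Big|\frac{\rho(w)}{\log n}-\frac1{g(w)+(d+1)\beta(w)}\Big|>\epsilon\Big\}\longrightarrow0$$
*in probability.*

We call the set with gauge $g+(d+1)\beta$ the *threshold set*. It lies inside the limit set and meets its boundary exactly where $\beta=0$. In the directions of $U$, the posterior assigns the part of the scaled sample cloud between the two boundaries to the tail.

When $f_W$ is bounded, a conditional quantile curve with vanishing exceedance probability is asymptotically proportional to $1/g$. It can follow the boundary of the threshold set only if $\beta/g$ is constant.

### 3.4 Optimality

The rate and the threshold set are properties of the estimation problem, and do not depend on our choice of prior. Fix $g$ satisfying (2) and a Lipschitz function $\beta\ge0$. Let $\mathcal P_n$ consist of the densities that satisfy (5) with exponent $\beta$, constant $B$ and a gauge $g'$, where $g'$ satisfies (2) with $A+1$ in place of $A$ and $\sup|g'-g|\le1/L$. Theorem 2, applied with $A+1$, gives the rate $\varepsilon_n$ uniformly over $\mathcal P_n$.

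**Theorem 4.** *Let $B$ be sufficiently large. In (b) and (c), let $w_0\in K$ satisfy $\beta(w_0)>0$, and put $x_0=1/\{g(w_0)+(d+1)\beta(w_0)\}$.*

*(a) For every nonempty open $U\subset K$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat g}\ \sup_{\mathcal P_n}\ P\Big\{\sup_{w\in U}\frac{|\hat g(w)-g'(w)|}{\varepsilon_n(w)}\ge c\Big\}\ge\frac12,$$
*where the infimum is over all estimators.*

*(b) Let $x_0<x<1/g(w_0)$. Suppose that $\hat g$ uses only the exceedances of a deterministic curve on $K$ that is at least $B$ everywhere and at least $x\log n$ on a fixed neighbourhood of $w_0$. Then*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_n}\ P\big\{|\hat g(w_0)-g'(w_0)|\ge\tfrac12L^{-a}\,n^{-\{1-xg(w_0)\}/(d+1)}\big\}\ge\frac12 .$$

*(c) Let $0<x<x_0$, and let $f$ have gauge $g$ and satisfy (5) sharply near $w_0$. Consider the truncated gamma law of shape $a$ closest in Kullback–Leibler divergence to the law of $R$ given $R>x\log n$ and $W=w_0$. For some $c>0$ and all large $n$, its rate differs from $g(w_0)$ by at least $c\,n^{-x\beta(w_0)}$.*

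*If $K$ lies in the open unit simplex and $g(w)>\max_lw_l$ on $K$, then (a) and (b) remain true when $\mathcal P_n$ is restricted to densities with exactly standard exponential margins.*

At $x=x_0$, the powers of $n$ in (b) and (c) both equal that in $\varepsilon_n(w_0)$. A higher curve loses a power of $n$ through lack of exceedances, and a lower one loses a power of $n$ through bias.

## 4 Familiar dependence structures

Take $d=a=2$, identify the angle with $w=E_1/R$, and write $w_-=\min(w,1-w)$, $w_+=1-w_-$ and $z=w_+-w_-$.

**Proposition 1.** *Let $K$ be a closed interval inside $(0,1)$. On standard exponential margins, each copula in Table 1 satisfies (2) and (5) for suitable $A$ and $B$, and (5) is sharp on the set shown.*

**Table 1.** Gauges of the limit set and the threshold set, for $0<\alpha<1$, $0<\varrho<1$ and $\nu>0$.

| Copula | $g$ | $\beta$ | Sharp on | $g+3\beta$ there |
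|---|---|---|---|---|
| Frank, nonzero parameter | $1$ | $w_-$ | $w\ne1/2$ | $1+3w_-$ |
| Logistic, $\alpha$ | $w_-+z/\alpha$ | $\min(z/\alpha,w_-)$ | $0<z<\alpha w_-$ | $w_-+4z/\alpha$ |
| Student $t$, $(\varrho,\nu)$ | $w_++z/\nu$ | $\min(z,2w_-)/\nu$ | $0<z<2w_-$ | $w_++4z/\nu$ |
| Gaussian, $\varrho$ | $\dfrac{1-2\varrho\sqrt{w_-w_+}}{1-\varrho^2}$ | $0$ | all of $K$ | $g$ |

For the Frank copula the threshold set is $\{x_1+x_2+3\min(x_1,x_2)\le1\}$, which has a re-entrant corner on the diagonal. Its boundary cannot be approached by quantile curves, or by the convex power-mean contours that Leonelli and Gamerman recommend. Their simulations show STAR overstating the extremal association of this copula. By Theorem 2, our posterior recovers its diagonal scale at the rate $n^{-1/5}$.

For the two asymptotically dependent copulas, the threshold set has a spike that reaches $(1,1)$. The rate $\varepsilon_n$ is polynomial in every fixed direction off the diagonal and logarithmic on it. For the Gaussian copula the two sets coincide, so a gamma tail of shape two begins only at the edge of the sample cloud.

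## 5 Discussion

A posterior on threshold curves can choose the shape of the extremal region as well as its height. For Lipschitz limit sets the right shape is governed by the speed at which the radial law converges in each direction, and the limit set alone does not determine it.

The results have several limitations. First, they concern the prior of Section 2 and make no claim about the parametric prior of STAR. Our prior needs the bound $A$, and the values of $\lambda$ and $m$ supplied by the proof are large; we have not studied computation or finite-sample performance. Second, the factor $d+1$ belongs to the Lipschitz class, and adaptation to unknown angular smoothness is not addressed. Third, observations are independent and margins known. Finally, contraction does not imply that credible bands have nominal coverage, and we prove no coverage statement.

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

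Behrens, C. N., Lopes, H. F. and Gamerman, D. (2004). Bayesian analysis of extreme events with threshold estimation. *Statistical Modelling* 4.

Belzile, L. R. and Davison, A. C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.

Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. *Electronic Journal of Statistics* 9.

Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statistica Sinica* 25.

Castillo, I. and Ročková, V. (2021). Uncertainty quantification for Bayesian CART. *Annals of Statistics* 49.

Dombry, C., Padoan, S. A. and Rizzelli, S. (2023). Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional peaks-over-threshold method. arXiv:2310.06720.

Durrieu, G., Grama, I., Pham, Q.-K. and Tricot, J.-M. (2015). Nonparametric adaptive estimation of conditional probabilities of rare events and extreme quantiles. *Extremes* 18.

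Gardes, L. and Girard, S. (2008). A moving window approach for nonparametric estimation of the conditional tail index. *Journal of Multivariate Analysis* 99.

Grama, I. and Spokoiny, V. (2008). Statistics of extremes by oracle estimation. *Annals of Statistics* 36.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics* 12.

Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Annals of Statistics* 43.

Leonelli, M. and Gamerman, D. (2026). Self-thresholding angular-radial models of extremal dependence. arXiv:2610.33238.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications* 35.

Mackay, E. and Jonathan, P. (2023). Modelling multivariate extremes through angular-radial decomposition of the density function. arXiv preprint.

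Nolde, N. and Wadsworth, J. L. (2022). Linking representations for multivariate extremes via a limit set. *Advances in Applied Probability* 54.

Papastathopoulos, I., de Monte, L., Campbell, R. and Rue, H. (2023). Statistical inference for radially-stable generalized Pareto distributions and return level-sets in geometric extremes. arXiv preprint.

Scarrott, C. and MacDonald, A. (2012). A review of extreme value threshold estimation and uncertainty quantification. *REVSTAT* 10.

Simpson, E. S. and Tawn, J. A. (2024). Estimating the limiting shape of bivariate scaled sample clouds. *Electronic Journal of Statistics* 18.

Tokdar, S. T., Jiang, S. and Cunningham, E. L. (2022). Heavy-tailed density estimation. arXiv:2211.09223.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wadsworth, J. L. and Campbell, R. (2024). Statistical inference for multivariate extremes via a geometric approach. *Journal of the Royal Statistical Society, Series B* 86.

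# Supplementary material

## S1 Proofs

Throughout, $n$ is large, and $c$ and $C$ denote positive constants that may change from line to line.

### S1.1 Preliminaries

*A recursion for the posterior.* For a cell $I$, a function $\vartheta:I\to\Theta$ and a level $v\in[u_I,\infty]$, let
$$\mathcal L_I^v(\vartheta)=\prod_{i:\,W_i\in I,\ R_i>u_I}h_{\vartheta(W_i)}(R_i)^{1\{R_i\le v\}}\exp\Big\{-\int_{u_I}^{R_i\wedge v}h_{\vartheta(W_i)}(r)\,dr\Big\}.$$
This is the likelihood of the exceedances of $u_I$, censored at $v$. We use the same notation with a general hazard as argument, so that $\mathcal L_I^v(h)$ is its true value. The likelihood of the rate functions is $\prod_I\mathcal L_I^{v_I}(\theta_I)$.

Let $P_I$ be the prior for the variables attached to $I$ and its descendants, updated by the likelihood factors of the proper descendants of $I$. Define probability measures
$$\Pi_I^v\propto\mathcal L_I^v(\theta_I)\,P_I,\qquad Q_I^v=\bigotimes_{I'\text{ child of }I}\Pi_{I'}^v .$$
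Then $\Pi=\Pi_K^\infty$. For a cell of depth $j<J$, the measure $P_I$ is obtained by drawing from $Q_I^{u_I}$ and applying the renewal step. Under $P_I$, at every depth, $\theta_I$ has oscillation at most $(A+2)\delta_j$, and its law dominates the measure $n^{-\lambda}\pi$ on constants.

If $I$ inherits, then $\mathcal L_I^v(\bar\theta_I)\prod_{I'}\mathcal L_{I'}^{u_I}(\theta_{I'})=\prod_{I'}\mathcal L_{I'}^v(\theta_{I'})$. Hence
$$\Pi_I^v(\,\cdot\mid I\text{ not renewed})=Q_I^v(\,\cdot\mid\text{(4) holds}). \tag{S1}$$

*Conditioning on the lower data.* Let $\mathcal F_I$ be generated by all the angles, the set of indices of the exceedances of $u_I$ in $I$, and the remaining radii in $I$. The knots of $I$ and its descendants are $\mathcal F_I$-measurable, and so is $P_I$. Given $\mathcal F_I$, if $u_I>0$, the $k_j$ exceedances are independent, with hazards $h(\cdot\mid W_i)$ on $(u_I,\infty)$.

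Call $I$ *regular* if $u_I\ge r_*$ and $1/(4A)\le h(r\mid w)\le2A$ for $w\in I$ and $r>u_I$. By (3), clean cells are regular, and the hazards $h_\theta$ with $\theta\in\Theta$ obey the same bounds.

**Lemma S1.** *There are $c,C>0$, depending only on $A$, with the following property. Let $I$ have depth $j$. Let $t\in\Theta$, let $\Delta,\kappa\ge0$, and let $\mu$ be an $\mathcal F_I$-measurable finite measure on rate functions, with total mass $|\mu|$. If $I$ is regular, then with conditional probability at least $1-8n^{-4}$ the following hold for all $v\in[v_I,\infty]$, where $\mathcal L=\mathcal L_I^v$.*

*(a) $\int\mathcal L(\vartheta)\,d\mu\le n^4|\mu|\,\mathcal L(h)$.*

*(b) If $\mu$-almost every $\vartheta$ satisfies $|h(r\mid w)-h_{\vartheta(w)}(r)|\le\kappa$ for $w\in I$ and $r>u_I$, then*
$$\int\mathcal L(\vartheta)\,d\mu\ge|\mu|\,\mathcal L(h)\exp\{-C(L+k_j\kappa^2)\}.$$

*(c) If $h(r\mid w)\le h_t(r)$ for $w\in I$ and $u_I<r\le v$, and $\mu$-almost every $\vartheta$ satisfies $\vartheta\ge t+\Delta$ on $I$, then*
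$$\int\mathcal L(\vartheta)\,d\mu\le|\mu|\,\mathcal L(t)\exp(CL-ck_j\Delta^2).$$
*The same bound holds if $h\ge h_t$ and $\vartheta\le t-\Delta$.*

*(d) $\int\mathcal L(\theta_I)\,dP_I\ge n^{-\lambda-C}\sup_{s\in\Theta}\mathcal L(s)$.*

*Proof.* Write $k=k_j$ and $T(v)=\sum_i(R_i\wedge v-u_I)$, the sum running over the exceedances. Each excess is stochastically smaller than an exponential variable of mean $4A$, so
$$P\{T(\infty)>Ck\}\le2^ke^{-Ck/(8A)}\le e^{-4k}$$
for large $C$. The probability that at least $k/2$ excesses are smaller than $c$ is at most $2^k(2Ac)^{k/2}$, which is at most $e^{-4k}$ for small $c$. At least $3k/4$ exceedances are at most $v_I$, because the parent has only $k/m^2$ exceedances. Since $k\ge L$, outside an event of probability $2n^{-4}$ we have
$$ck\le T(v)\le Ck\qquad(v\ge v_I). \tag{S2}$$

For hazards $h_1,h_2$ with values in $[1/(4A),2A]$ and for $s>0$, taking logarithms verifies the identity
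$$\Big\{\frac{\mathcal L(h_1)}{\mathcal L(h_2)}\Big\}^s=\mathcal E_v\exp\Big\{\sum_i\int_{u_I}^{R_i\wedge v}\Phi_s(r,W_i)\,dr\Big\}, \tag{S3}$$
where
$$\Phi_s=h\{(h_1/h_2)^s-1\}-s(h_1-h_2),\qquad \mathcal E_v=\frac{\mathcal L\{h(h_1/h_2)^s\}}{\mathcal L(h)} .$$
The process $\mathcal E_v$ is a likelihood ratio for data censored at $v$, and so is a nonnegative martingale in $v$ with mean one (Andersen et al., 1993). The same is true of its $\mathcal F_I$-measurable mixtures. By the maximal inequality, such a martingale ever exceeds $n^4$ with probability at most $n^{-4}$. We use this bound at most six times. With $y=(h_1/h_2)^{1/2}$,
$$\Phi_1=(y^2-1)(h-h_2),\qquad \Phi_{1/2}=(y-1)(h-h_2)-\tfrac12h_2(y-1)^2 .$$

For (a), take $s=1$, $h_1=h_\vartheta$ and $h_2=h$, so that $\Phi_1=0$.

For (b), take $s=1$, $h_1=h$ and $h_2=h_\vartheta$, so that $\Phi_1\le4A\kappa^2$. By (S2),
$$\int\{\mathcal L(h)/\mathcal L(\vartheta)\}\,d\mu\le n^4|\mu|e^{Ck\kappa^2},$$
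and the Cauchy–Schwarz inequality gives the claim.

For (c), we may suppose that $t+\Delta\in\Theta$, since otherwise $\mu=0$. With $s=1$, $h_1=h_\vartheta$ and $h_2=h_{t+\Delta}$ we have $\Phi_1\le0$, so $\int\mathcal L(\vartheta)\,d\mu\le n^4|\mu|\,\mathcal L(t+\Delta)$. With $s=1/2$, $h_1=h_{t+\Delta}$ and $h_2=h_t$, (3) gives $\Phi_{1/2}\le-c\Delta^2$. By (S2), $\mathcal L(t+\Delta)\le n^8e^{-ck\Delta^2}\mathcal L(t)$. The second case of (c) is symmetric.

For (d), (3) and (S2) bound the derivative of $s\mapsto\log\mathcal L(s)$ by $Ck\le Cn$. Integrate $\mathcal L$ against $n^{-\lambda}\pi$ over an interval of length $1/n$ containing the maximizer. $\square$

### S1.2 Proof of Theorem 1

We apply Lemma S1 a bounded number of times in each cell. All these applications succeed together with probability at least $1-Cn^{-3}\ge1-1/n$.

*A clean cell is accurate.* Let $I$ be clean, of depth $j$, and let $g_I$ be the value of $g$ at one of its points. Put
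$$t=g_I+(A+1)\delta_j,\qquad \Delta=(M-3A-3)\delta_j,$$
where $M>3A+3$. If $\theta_I$ exceeds $g+M\delta_j$ somewhere in $I$, then (2) and the bound on its oscillation give $\theta_I\ge t+\Delta$ throughout $I$. This is impossible unless $t\in\Theta$. In that case $h\le h_t$ above $u_I$, by cleanness and (3).

Apply parts (c) and (d) of the lemma, with $\mu$ the restriction of $P_I$ to this event, and argue symmetrically for $\theta_I<g-M\delta_j$. For all $v\ge v_I$,
$$\Pi_I^v\Big(\sup_I|\theta_I-g|>M\delta_j\Big)\le2n^{\lambda+C-c(M-3A-3)^2}\le n^{-\lambda-1}, \tag{S4}$$
once $M$ is large enough in terms of $A$ and $\lambda$. This choice does not depend on $m$.

*A cell with clean children is not renewed.* Suppose that all children of $I$ are clean, in which case $I$ is clean too. Since $m\ge M$, we have $M\delta_{j+1}\le\delta_j$. Applying (S4) to the children gives
$$Q_I^v\Big(\sup_I|\bar\theta_I-g|>\delta_j\Big)\le m^{d-1}n^{-\lambda-1}\le n^{-\lambda}\qquad(v\ge u_I). \tag{S5}$$
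Outside this event, (4) holds. Thus $P_I$ gives mass at most $2n^{-\lambda}$ to renewal, and mass at least $1/2$ to functions within $\delta_j$ of $g$.

Apply part (a) to the first of these sets and part (b), with $\kappa=3\delta_j$, to the second. Since $k_j\delta_j^2=\lceil L\rceil$,
$$\Pi_I^\infty(I\text{ renewed})\le n^{C-\lambda}\le n^{-3}. \tag{S6}$$
Here $C$ depends only on $A$, and we take $\lambda_0=C+3$.

*Passage to the full posterior.* Suppose that the children of $I$ are clean, and let the event $F$ concern one child $I'$ and its descendants. By (S1) and (S5),
$$\Pi_I^\infty(F,\ I\text{ not renewed})\le\Pi_{I'}^\infty(F)/(1-n^{-\lambda}).$$
Iterate this inequality from the root, over at most $J$ levels. For an admissible cell $I$ and an event $F$ concerning $I$ and its descendants,
$$\Pi(F,\ \text{no proper ancestor of $I$ renewed})\le2\,\Pi_I^\infty(F).$$

Use this bound for the event in (S4) at every admissible cell, and for the event in (S6) at every admissible cell whose children are clean. The resulting events have total posterior probability at most $4n^{-2}\le1/n$. Outside them, induction from the root shows that no proper ancestor of an admissible cell is renewed. On every admissible $I$ we then have $\theta=\theta_I$, $\rho\le u_I$ and $|\theta_I-g|\le M\delta_j$. $\square$

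### S1.3 Proof of Theorem 2

*Location of the knots.* Let $\ell(w)=\log[2+\min\{L,1/\beta(w)\}]$. Then $\ell(w)=O(\log L)$, and $\beta(w)\ell(w)$ is bounded. For $r=O(L)$ we have $\int_1^rb(s,w)\,ds=O\{\ell(w)\}$, so (5) gives, for such $r\ge r_0$,
$$\log S(r,w)=-g(w)r+(a-1)\log r+O\{\ell(w)\}.$$

Fix $c_0,C_0>0$, and consider cells with $n^{c_0-1}\le\delta_j^{d+1}$ and $\delta_j\le C_0/L$. Across the parent of such a cell $I$, the quantities $gL$, $\beta L$ and $\ell$ vary by $O(1)$. For $r$ of order $L$, the expected number of observations in $I$ with radius above $r$ is therefore
$$k_j\exp\big[N+(d+1)\log\delta_j-g(w)r+O\{\ell(w)\}\big],$$
where $w$ is any point of the parent.

By Chernoff's bounds, a binomial count exceeds $k_j$ if its mean is at least $40k_j$, and does not if its mean is at most $e^{-6}k_j$. Each statement fails with probability at most $e^{-4k_j}\le n^{-4}$. Hence, with probability at least $1-2n^{-3}$, all these cells satisfy
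$$g(w)\,u_I=N+(d+1)\log\delta_j+O\{\ell(w)\}\qquad(w\text{ in the parent of }I). \tag{S7}$$
We use (S7) for a bounded number of pairs $(c_0,C_0)$.

*Coarse cells.* A cell with $\delta_j\ge1/L$ contains a cell whose $\delta$ lies in $(1/(mL),1/L]$. By (S7) and the ordering of the knots, $u_I\ge L/(2A)$. Consequently
$$|D(r,w)|\le2AB/L\qquad(w\in I,\ r>u_I). \tag{S8}$$
Every cell with $\delta_j\ge C_1/L$, where $C_1=8A^2B$, is therefore clean.

*Fine cells.* Fix $w$, and evaluate $g$, $\beta$, $\ell$ and $\rho_n$ at $w$. Let the parent of $I$ contain $w$, and suppose that
$$C_2e^{-\beta\rho_n}\le\delta_j<C_1/L,$$
where $C_2\ge C_1$. Since $N-(d+1)\beta\rho_n=g\rho_n\ge cL$, relation (S7) applies. It gives $u_I\ge\rho_n-C\ell$ and $u_I=O(L)$, with constants free of $C_2$. For $w'\in I$ and $r>u_I$,
$$|D(r,w')|\le Be^{-\beta(w')u_I}\le Ce^{-\beta\rho_n+C\beta\ell}\le C'e^{-\beta\rho_n}.$$
The cell is thus clean once $C_2\ge4AC'$.

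*Conclusion.* Let $j$ be the largest depth with $\delta_j\ge C_2\varepsilon_n(w)$. We have $j<J$, because $\varepsilon_n(w)^{d+1}\ge n^{c-1}$. By the last two steps, the cell $I$ of depth $j$ containing $w$ is admissible, and $\delta_j<mC_2\varepsilon_n(w)$. Theorem 1 gives $|\theta(w)-g(w)|\le MmC_2\varepsilon_n(w)$ and $\rho(w)\le u_I$. Finally, $\delta_j\le mC_2e^{-\beta\rho_n}$, so (S7) gives $u_I\le\rho_n+C\log L$. The events used do not depend on $w$. $\square$

### S1.4 Proof of Theorem 3

Theorem 2 supplies the upper bound on $\rho$. For the lower bound, fix $0<\tau<1$. The curve $\rho$ is constant on cells of depth $J$, and $\rho_n$ varies by $o(1)$ across them. Choose one point of $U_0$ in each such cell that meets $U_0$. It suffices to show that, with probability tending to one,
$$\Pi\{\rho(w)<\tau\rho_n(w)\}\le\exp(-n^c) \tag{S9}$$
at each of these at most $n$ points. The argument uses Lemma S1 $O(nL)$ times in all, and its estimates are uniform in $w$. We treat the case $\gamma(w)>0$; for $\gamma(w)<0$, reverse the inequalities between rates and between hazards.

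*Five levels.* Let $I_i$ be the cell of depth $i$ containing $w$, with knot $u_i$, and omit the argument $w$ from $g$, $\beta$, $\gamma$, $b$ and $\rho_n$. Choose $\tau<\tau_1<\dots<\tau_5<1$ and put $r_s=\tau_s\rho_n$. Let $j_s$ be the largest integer with
$$N+(d+1)\log\delta_{j_s}\ge g\,r_s .$$
Then $\delta_{j_s}^{d+1}$ is of order $\exp\{-(d+1)\beta\rho_n-(1-\tau_s)g\rho_n\}$. By this and (S7),
$$u_{j_s},\ u_{j_s-1}=r_s+O(\log L),\qquad \delta_{j_s}\le n^{-c}\,b(\rho_n),\qquad k_{j_{s+1}}\le n^{-c}k_{j_s}. \tag{S10}$$
All the cells $I_i$ with $i\le j_1$ have knots at least $cL$, and so are regular.

The function $rb(r)=\min(re^{-\beta r},1)$ is nonincreasing for $r\ge3$. For $r$ of order $L$, changing $r$ by $O(\log L)$ changes $b(r)$ by a factor $n^{o(1)}$. At such radii, $b(r,\cdot)$ and $\gamma$ vary across $I_{j_5}$ by a factor $1+o(1)$, and $g$ varies by $o\{b(\rho_n)\}$.

*A dichotomy.* Put $t=g+\gamma b(r_3)$. If $\rho(w)<\tau\rho_n$, then none of $I_0,\dots,I_{j_1}$ is renewed, so $\theta_{I_i}(w)=\theta(w)$ for all $i\le j_1$. This one value must disagree with the data at some levels.

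In the first case, $\theta(w)\le t$. Set $(p,q)=(j_1,j_2)$ and $\Delta=c_1b(r_2')$, where $r_2'=r_2+C\log L\ge u_{j_2-1}$. We have $b(r_3)\le\{\tau_2/\tau_3+o(1)\}b(r_2')$. By (7) and the limit $\partial_\theta h_\theta\to1$, a sufficiently small constant $c_1$ gives
$$h(r\mid w')\ge h_{t+2\Delta}(r)\qquad(w'\in I_i,\ u_i<r\le u_{i-1},\ q\le i\le p).$$

In the second case, $\theta(w)>t$. Set $(p,q)=(j_4,j_5)$ and $\Delta=c_1b(r_3)$. For $r>u_{j_4}$ we have $b(r)\le\{\tau_3/\tau_4+o(1)\}b(r_3)$. In the same way,
$$h(r\mid w')\le h_{t-2\Delta}(r)\qquad(w'\in I_i,\ u_i<r\le u_{i-1},\ q\le i\le p).$$

In both cases, (S10) gives
$$\delta_q\le n^{-c}\Delta,\qquad k_q\le n^{-c}k_p,\qquad k_p\Delta^2\ge n^c . \tag{S11}$$

*The cost of keeping the rate.* Consider the first case. For $0\le i\le p$, let $F_i$ be the event that none of $I_i,\dots,I_{p-1}$ is renewed and $\theta_{I_i}(w)\le t$. Put $\omega_i=\Pi_{I_i}^{v_{I_i}}(F_i)$ and $\omega_{p+1}=1$. The recursion of Section S1.1 gives $P_{I_i}(F_i)\le\omega_{i+1}$.

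For $q\le i\le p$, the oscillation of $\theta_{I_i}$ is at most $\Delta$, by (S11). On $F_i$ we therefore have $\theta_{I_i}\le t+\Delta$ throughout $I_i$. Parts (c) and (d) of Lemma S1, with reference rate $t+2\Delta$, give
$$\omega_i\le\omega_{i+1}\exp(CL-ck_i\Delta^2).$$

For $i<q$, the true hazard on $I_i$ above $u_i$ is within $C\delta_i+n^{o(1)}\Delta$ of $h_{g(w)}$. If $\delta_i\ge1/L$, this follows from (2) and (S8). Otherwise it follows from (2) and the bound $|D|\le Cb(u_q)\le n^{o(1)}\Delta$. Apply part (a) to $F_i$, part (b) to the point mass at the constant $g(w)$, and part (d). They give
$$\omega_i\le\omega_{i+1}\exp\{CL+n^{o(1)}k_i\Delta^2\}.$$

Now multiply these bounds. Since $p=O(L)$ and $\sum_{i<q}k_i\le k_q$, (S11) yields
$$\log\Pi(F_0)=\log\omega_0\le CL^2-ck_p\Delta^2+n^{o(1)}k_q\Delta^2\le-n^{c'} .$$
The second case is identical, with the events $\theta_{I_i}(w)>t$ and reference rate $t-2\Delta$. The two cases together prove (S9). $\square$

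### S1.5 Proof of Theorem 4

In (a) and (b) we use (3) with $A+1$ in place of $A$.

*Completing a tail to a density.* For a small $\epsilon>0$ and a large fixed $r_0\ge r_*$, let
$$\phi(rw)=\epsilon\,r^{a-d}e^{-g(w)r}$$
on $\mathcal C=\{rw:w\in K,\ r>r_0\}$, and zero elsewhere. Its radial hazard is $h_{g(w)}$. Every function $\varphi$ with $0\le\varphi\le2\phi$ has mass at most $1/2$. It becomes a density $f_\varphi$ when the remaining mass is spread uniformly over $\{r\le r_0\}$.

Under the additional assumptions on $K$ and $g$, we complete $\varphi$ differently. Let $t=\log(2d)>1$. Choose no index with probability $1/2$, and each of the indices $1,\dots,d$ with probability $e^{-t}$. Draw independent standard exponential coordinates, conditioning the chosen one to exceed $t$ and the others to be at most $t$. The resulting density $f_*$ has standard exponential margins. It vanishes on $\mathcal C$ if $r_0$ is so large that all coordinates exceed $t$ there.

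With $\varphi_l$ the margins of $\varphi$, set
$$f_\varphi(\boldsymbol x)=f_*(\boldsymbol x)+\varphi(\boldsymbol x)-\sum_{l=1}^d\varphi_l(x_l)\,1\{\boldsymbol x_{-l}\in[0,1]^{d-1}\}+(d-1)\Big(\int\varphi\Big)1\{\boldsymbol x\in[0,1]^d\}.$$
The last three terms cancel in every margin. Since $g(w)>\max_lw_l$ on the compact set $K$, we have $\phi_l(x)\le C\epsilon e^{-x}$. On the support of the $l$th subtracted term, $f_*\ge e^{-d-x_l}$, so $f_\varphi\ge e^{-d-x_l}/2$ there for small $\epsilon$. Thus $f_\varphi$ is a density with standard exponential margins.

For both completions, $f_\varphi=\varphi$ on $\mathcal C$. If $\int\varphi=\int\phi$, then also
$$\chi^2(f_\varphi,f_\phi)\le C\int_{\mathcal C}(\varphi-\phi)^2/\phi . \tag{S12}$$
For the second completion this follows from the Cauchy–Schwarz bound $(\varphi_l-\phi_l)^2\le\phi_l\int(\varphi-\phi)^2/\phi\,d\boldsymbol x_{-l}$.

*Proof of (a).* Shrink $U$ to a ball on which $\beta$ is either bounded away from zero or identically zero. Let $\bar\varepsilon=\sup_U\varepsilon_n$. Choose points $w^1,\dots,w^H$ in $U$ that are $3\bar\varepsilon$ apart, with $H$ of order $1/\bar\varepsilon$. For a small constant $c_2\in(0,1)$, put
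$$g_i(w)=g(w)+c_2\{\varepsilon_n(w^i)-\|w-w^i\|\}_+ .$$

Let $\varphi^i$ agree with $\phi$ up to the radius $u=\rho_n(w^i)$. Above $u$, let it have the same mass as $\phi$ on each ray and radial hazard $h_{g_i(w)}$. Its error $D$ relative to $g_i$ vanishes above $u$. Below $u$ it is at most $2c_2\varepsilon_n(w^i)\le Cb(u,w)\le Cb(r,w)$ where $g_i\ne g$, and zero elsewhere. Hence $f_{\varphi^i}\in\mathcal P_n$ for large $B$.

Above $u$,
$$\frac{\varphi^i}{\phi}=\frac{h_{g_i}}{h_g}\exp\Big\{-\int_u^r(h_{g_i}-h_g)\Big\}.$$
By (3), this ratio is at most $2$ and differs from one by at most $C(g_i-g)(1+r-u)$. By (S12), with all functions evaluated at $w^i$,
$$n\chi^2(f_{\varphi^i},f_\phi)\le Cc_2^2\,n\,\varepsilon_n^{d+1}L^{a-1}e^{-g\rho_n}=Cc_2^2\,L\,(\varepsilon_ne^{\beta\rho_n})^{d+1}.$$

If $\beta$ is bounded away from zero, this is at most $Cc_2^2L$, while $\log H\ge cL$. If $\beta=0$, it tends to zero, while $H\to\infty$. For small $c_2$, the Kullback–Leibler divergence of each $n$-sample law from that under $f_\phi$ is therefore at most $(\log H)/4$.

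By Fano's inequality (Tsybakov, 2009), every rule for identifying $i$ then errs with probability at least $3/4-\log2/\log H$ for some $i$. An estimator with $\sup_U|\hat g-g_i|/\varepsilon_n<c_2/2$ identifies $i$. This proves (a).

*Proof of (b).* Let $\varepsilon=L^{-a}n^{-\{1-xg(w_0)\}/(d+1)}$ and $g_1(w)=g(w)+(\varepsilon-\|w-w_0\|)_+$. Put
$$\varphi(rw)=\phi(rw)\exp[-\{g_1(w)-g(w)\}(r-xL)].$$
Since $\varepsilon L\to0$, we have $\varphi\le2\phi$. Both $f_\phi$ and $f_\varphi$ belong to $\mathcal P_n$, with $D=0$ and gauges $g$ and $g_1$. Moreover,
$$\int_{r>xL}(\varphi-\phi)^2/\phi\le C\varepsilon^{d+1}L^{a-1}n^{-xg(w_0)}=o(1/n).$$

Record an observation if it exceeds the given curve, and a blank symbol otherwise. Since $B\ge r_0$, recorded observations lie in $\mathcal C$, and the two densities differ at them only where $r>xL$. The blank has probability at least $1/2$ under $f_\phi$. By the Cauchy–Schwarz inequality, its two probabilities have squared difference $o(1/n)$.

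The $\chi^2$ divergence between the laws of one record is thus $o(1/n)$, and the total variation distance between the laws of $n$ records tends to zero. Since $g_1(w_0)-g(w_0)=\varepsilon$, (b) follows.

*Proof of (c).* Put $u=xL$. The truncated gamma laws of shape $a$ form an exponential family with sufficient statistic $r$, so the closest one matches the true mean excess
$$\int_u^\infty\exp\Big\{-\int_u^rh(s\mid w_0)\,ds\Big\}\,dr .$$
By (7), $D(\cdot,w_0)$ has a single sign on $(u,\infty)$, and $|D|\ge ce^{-\beta(w_0)u}$ on $(u,u+1)$. The integrand therefore lies on one side of its counterpart under $h_{g(w_0)}$. On $(u+1,u+2)$ the two differ by at least $ce^{-\beta(w_0)u}$, so the mean excesses differ by at least $c\,n^{-x\beta(w_0)}$.

By (3), the gamma mean excess is Lipschitz in the rate on $\Theta$, uniformly in $u$. This proves (c) when the closest rate lies in $\Theta$. Otherwise that rate is at least $1/(2A)$ away from $g(w_0)$. $\square$

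### S1.6 Proof of Proposition 1

*From densities to hazards.* The gauges in Table 1 are positive and Lipschitz on $K$. Write
$$\log f\{rw,r(1-w)\}=-g(w)r+\psi(r,w).$$
If $Y$ has the gamma law with shape $2$ and rate $g(w)$, then
$$\frac{h_{g(w)}(r)}{h(r\mid w)}=E\big[e^{\psi(Y,w)-\psi(r,w)}\mid Y>r\big].$$
The excess $Y-r$ has a uniformly bounded exponential moment and tends to the exponential law with rate $g(w)$. As $b$ decreases to zero, the bound $\partial_r\psi=O(b)$ implies $D=O(b)$. In all four cases $\psi(r_0,\cdot)$ is bounded on $K$, so this bound gives (5).

Suppose further that $\partial_r\psi/b$ converges locally uniformly to a continuous nonzero function $\gamma_1$, on an open set where $\beta$ is positive or identically zero. Dominated convergence then gives (7), with $\gamma=-\gamma_1g/(g+\beta)$.

*The Frank, logistic and Student $t$ copulas.* In each case we show that, for large $r$,
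$$\psi=\Psi(e^{-r\beta_1},\dots,e^{-r\beta_k}),$$
where $\min_i\beta_i=\beta$, the function $\Psi$ is continuously differentiable on a compact set containing its arguments, and $\partial_1\Psi(0)\ne0$. It follows that $|\partial_r\psi|\le C\sum_i\beta_ie^{-r\beta_i}\le Cb$. Where $0<\beta_1<\beta_i$ for all $i>1$, it also follows that $\partial_r\psi/b\to-\beta_1\partial_1\Psi(0)$. These are the sets in Table 1.

The Frank copula density with parameter $\kappa\ne0$ is smooth, positive and radially symmetric. Its logarithm at $(1-\xi_1,1-\xi_2)$ is a constant plus $-\kappa(\xi_1+\xi_2)+O(\xi_1\xi_2)$. The representation holds with $(\beta_1,\beta_2)=(w_-,w_+)$.

For the logistic copula, put $\xi_l=e^{-x_l}$, $y_l=-\log(1-\xi_l)$ and $V=y_1^{1/\alpha}+y_2^{1/\alpha}$. Then
$$f\propto e^{-V^\alpha}V^{\alpha-2}(1-\alpha+\alpha V^\alpha)\prod_{l=1}^2\frac{y_l^{1/\alpha-1}\xi_l}{1-\xi_l},$$
and $y_l/\xi_l$ is analytic and equal to one at $\xi_l=0$. Factoring the larger term out of $V$ gives the representation with exponents $(z/\alpha,w_-,w_+)$. Up to a constant, $\Psi(\zeta,0,0)=(\alpha-2)\log(1+\zeta)$.

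For the Student $t$ copula, let $q_l$ be the $t_\nu$ quantile with upper tail probability $e^{-x_l}$. The $t_\nu$ survivor function is $q^{-\nu}$ times a positive analytic function of $q^{-2}$. By the inverse function theorem, $q_le^{-x_l/\nu}$ is a positive analytic function of $e^{-2x_l/\nu}$ near zero. The density is
$$f\propto\Big\{1+\frac{q_1^2-2\varrho q_1q_2+q_2^2}{\nu(1-\varrho^2)}\Big\}^{-(\nu+2)/2}\prod_{l=1}^2(1+q_l^2/\nu)^{(\nu+1)/2}e^{-x_l}.$$
Factoring out the larger quantile gives the representation with exponents $(z/\nu,2w_-/\nu,2w_+/\nu)$. Up to a constant, $\Psi(\zeta,0,0)=-\tfrac12(\nu+2)\log(1-2\varrho\zeta+\zeta^2)$.

*The Gaussian copula.* With $q_l$ now the normal quantiles,
$$\log f=\text{constant}-r-\frac{\varrho^2(q_1^2+q_2^2)/2-\varrho q_1q_2}{1-\varrho^2}.$$
The expansion of Mills' ratio gives $q^2=2x+O(\log x)$ and $dq/dx=q^{-1}\{1-q^{-2}+O(q^{-4})\}$. With $s=\sqrt{w(1-w)}$, it follows that, uniformly on $K$,
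$$\partial_r\,\frac{q_1^2+q_2^2}2=1-\frac1r+o(1/r),\qquad \partial_r(q_1q_2)=2s-\frac1{2sr}+o(1/r).$$
In the second expansion, the terms of order $\log r/r$ from $q_1/q_2$ and $q_2/q_1$ cancel. Hence
$$r\,\partial_r\psi\longrightarrow\frac{\varrho}{1-\varrho^2}\Big(\varrho-\frac1{2s}\Big).$$
The limit is continuous, and it is nonzero because $1/(2s)\ge1>\varrho$. Thus (5) holds with $\beta=0$ and is sharp on all of $K$. $\square$
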